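# Beating Monte Carlo Integration Uniformly: an Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting $n$ i.i.d. points by the inverse of a leave-one-out kernel density estimate gives an integration rule that can converge faster than $1/\sqrt n$. Clémençon and Portier [3] proved a nonasymptotic form of this fact, uniformly over a VC class of smooth integrands, using Talagrand's inequality for empirical processes and Major's inequality for degenerate $U$-processes. This paper gives a short proof that needs neither inequality and no covering numbers. Convolving the integrand with the kernel bounds the maximal error by one random variable that does not involve the integrand, and the mean of this variable is controlled by two variance computations. The only deviation inequalities used are those of Markov and Bernstein, for real random variables. The result is also stronger: the VC assumption is dropped and a logarithmic factor disappears from the rate.

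## 1 INTRODUCTION

A Monte Carlo average of $n$ independent evaluations approximates an integral with an error of order $1/\sqrt n$, however smooth the integrand is. Delyon and Portier [4] showed that one can do better by replacing the sampling density, in the importance weights, with a kernel estimate of bandwidth $h$. For a single integrand, smoothness $\beta$ and dimension $d$, their result gives an error of order $h^\beta+1/(nh^d)$ in probability; see [1] for Markovian samples. Clémençon and Portier [3] then obtained a finite-sample bound that is uniform over a class of integrands of VC type, at the cost of a logarithm. They split the error into a bias, an empirical process, a degenerate $U$-process and a residual. Each is treated in a separate lemma, and the suprema of the two processes are controlled by the inequalities of Talagrand [10] and Major [8]. We know of no other proof of the uniform bound.

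The purpose of this paper is to show that uniformity already follows from the smoothness assumption. Up to an error $O(h^\beta)$, which the bound allows anyway, a Hölder function is a mixture, with bounded weights, of translates of the rescaled kernel. It is therefore enough to control the degenerate $U$-statistic *on average* over these translates. An average, unlike a supremum, commutes with expectation, so a variance computation finishes the proof.

The ingredients have precedents. The expansion of the inverse density estimate, and the second-moment bound for the resulting degenerate $U$-statistic, are used for a fixed integrand in [4], where the introduction of such a statistic is credited to Vial. Bounding a supremum over smooth functions by expanding them on a fixed family is a familiar device for empirical measures: see the decomposition method of Kloeckner [7], and the kernel smoothing arguments of Horowitz and Karandikar [6] and Divol [5]. Our contribution is to apply this device to the degenerate term, at the single scale $h$. It gives the order $1/(nh^d)$ for that term. This is cruder than the corresponding bound in [3], but nothing is lost, because the residual already contributes $1/(nh^d)$ to the bound.

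Section 2 sets up the estimator and the kernel. Section 3 states the theorem and contains its entire proof. Section 4, which the theorem does not need, sharpens the dependence of the constant on the confidence level. Section 5 concludes.

## 2 BACKGROUND

Let $X,X_1,\dots,X_n$, with $n\ge2$, be independent random vectors in $\mathbb R^d$ with density $f$. We write $P_nu=n^{-1}\sum_{i}u(X_i)$ and $\|u\|_\infty=\sup_x|u(x)|$.

For $\beta>0$, let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The Hölder class $\mathcal H_{\beta,L}$ consists of the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,\lfloor\beta\rfloor$ are bounded by $L$, those of order $\lfloor\beta\rfloor$ being Hölder continuous with exponent $\beta-\lfloor\beta\rfloor$ and constant $L$. It contains the class so denoted in [3].

### 2.1 The Integral Estimate

Given a kernel $K$ and $h>0$, put $K_h(x)=h^{-d}K(x/h)$ and $u_h=K_h*u$. The integral $\mathcal I(\varphi)=\int\varphi(x)\,dx$ is estimated by

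$$
\widetilde{\mathcal I}_n(\varphi)=\frac1n\sum_{i=1}^n\frac{\varphi(X_i)}{\widehat f_{n,i}(X_i)},
\qquad
\widehat f_{n,i}(x)=\frac1{n-1}\sum_{j\ne i}K_h(x-X_j).
$$

A ratio with zero numerator is read as zero. We also use the ordinary density estimate $\widehat f_n(x)=n^{-1}\sum_jK_h(x-X_j)$.

### 2.2 Kernel Smoothing

The kernel is a bounded symmetric Borel function such that

$$
\int K=1,\qquad \int(1+\|z\|^\beta)|K(z)|\,dz<\infty,\qquad \int z^\alpha K(z)\,dz=0\quad\text{for }1\le|\alpha|\le\lfloor\beta\rfloor .
$$

The letter $C$ denotes a constant, which may change from line to line, depending only on $K$, $\beta$, $L$ and the number $\lambda$ introduced in section 3. By scaling,

$$
\int|K_h|=\int|K|,\qquad \|K_h\|_\infty\le Ch^{-d},\qquad \int K_h^2\le Ch^{-d}. \tag{1}
$$

We also have the usual bias bound

$$
\|u_h-u\|_\infty\le Ch^\beta\qquad\text{for all }u\in\mathcal H_{\beta,L}. \tag{2}
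$$

Indeed, by Taylor's formula, $u(x-hz)-u(x)$ is within $C\|hz\|^\beta$ of a polynomial in $z$ of degree at most $\lfloor\beta\rfloor$ with no constant term. Such a polynomial integrates to zero against $K$.

**Remark 1.** (On the kernel) *Boundedness of $K$ and finiteness of its moment of order $\beta$ are implicit in [3], where $\|K\|_\infty$ appears in Lemma 4 and the bias bound (2) is used. Moments up to order $\lfloor\beta\rfloor$ alone would not make the theorem true. For example, let $d=1$, $\beta=2$ and $K(z)\propto(1+|z|)^{-5/2}$. Let $f$ be smooth, compactly supported and maximal on the support of a smooth bump $\varphi\ge0$, so that $f-f_h\ge ch^{3/2}$ there, with $c>0$. Since $1/r\ge2-r$ for $r>0$, the estimate is at least a $U$-statistic with mean $\mathcal I(\varphi)+\int\varphi(1-f_h/f)$ and variance $O(n^{-1}+n^{-2}h^{-1})$. For $h=n^{-3/10}$ the error is then at least of order $n^{-9/20}$.*

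## 3 NON-ASYMPTOTIC BOUNDS

Let $\Phi$ be a class of Borel integrands, and let $D_\Phi$ be the union of their supports. These are the assumptions of [3], with their original numbering.

**$\mathbf A_1$** $f\in\mathcal H_{\beta,L}$.

**$\mathbf A_2$** $\Phi$ is a countable, uniformly bounded class of VC type.

**$\mathbf A_3$** $D_\Phi$ is compact.

**$\mathbf A_4$** $\lambda:=\inf_{D_\Phi}f>0$.

**$\mathbf A_5$** $\varphi/f\in\mathcal H_{\beta,L}$ for every $\varphi\in\Phi$.

The following result contains Theorem 1 of [3]. It does not require $\mathbf A_2$ or $\mathbf A_3$.

**Theorem 1.** (Uniform rate bound) *Assume $\mathbf A_1$, $\mathbf A_4$ and $\mathbf A_5$. There are constants $h_*\in(0,1)$ and $\kappa\ge1$, depending only on $K,\beta,L,\lambda$, with the following property. For every $\delta\in(0,1)$ and every pair $(n,h)$ in*

$$
\mathcal C_\delta=\big\{(n,h):\ 0<h\le h_*,\ \ nh^d\ge\kappa\log(4n/\delta)\big\},
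$$

*we have, on an event of probability at least $1-\delta$,*

$$
\sup_{\varphi\in\Phi}\big|\widetilde{\mathcal I}_n(\varphi)-\mathcal I(\varphi)\big|
\le C_\delta\Big\{h^\beta+\frac1{nh^d}\Big\}
\le C_\delta\Big\{h^\beta+\frac{|\log(h^{d/2})|}{nh^d}\Big\}, \tag{3}
$$

*where $C_\delta$ depends only on $\delta,K,\beta,L,\lambda$.*

*In particular, if $h_n=o(n^{-1/(2\beta)})$ and $n^{-1/(2d)}=o(h_n)$, then $(n,h_n)\in\mathcal C_\delta$ for all large $n$, and the maximal error is $o_{\mathbb P}(1/\sqrt n)$. Such bandwidths exist whenever $\beta>d$.*

**Remark 2.** (On the logarithm and the range of validity) *The last expression in (3) is the bound of [3]. Removing its logarithm is what gives the final assertion for all the stated bandwidths: for $h_n^d=(\log n)/\sqrt n$, the bound with the logarithm is not $o(1/\sqrt n)$.*

*Since $\log(nh^d)\le nh^d/(2\kappa)+\log(2\kappa)$, a pair belongs to $\mathcal C_\delta$ as soon as $h\le h_*$ and $nh^d\ge2\kappa\log(8\kappa/(\delta h^d))$. Hence $\mathcal C_\delta$ contains every pair at which the last bracket in (3) is below a positive constant depending only on $\delta,K,\beta,L,\lambda$.*

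*Proof.* Let $D=\{f\ge\lambda\}$. This set contains $D_\Phi$ and has Lebesgue measure at most $1/\lambda$. Define

$$
\xi(x,y)=\frac{\mathbb I\{x\in D\}\big(K_h(x-y)-f_h(x)\big)}{f(x)},
\qquad
\Delta_i=\frac1{n-1}\sum_{j\ne i}\xi(X_i,X_j).
$$

By (1) and $f\le L$, for all $x$ and $y$,

$$
\mathbb E\,\xi(x,X)=0,\qquad |\xi(x,y)|\le Ch^{-d},\qquad \mathbb E\,\xi(x,X)^2\le Ch^{-d}. \tag{4}
$$

For a bounded Borel function $u$, put

$$
W(u)=\frac1n\sum_{i=1}^nu(X_i)\Delta_i-\int_Du\,(\widehat f_n-f_h). \tag{5}
$$

**Denominators.** Let $\mathcal E=\{\max_i|\Delta_i|\le1/4\}$. Bernstein's inequality (see [2], Chapter 2) states that the mean of $m$ independent centered variables, bounded in absolute value by $b$ and with variances at most $\sigma^2$, exceeds $t$ in absolute value with probability at most $2\exp\{-mt^2/(2\sigma^2+2bt/3)\}$. Apply it to $\Delta_i$ conditionally on $X_i$, using (4), and sum over $i$. For $\kappa$ large enough and $(n,h)\in\mathcal C_\delta$, this gives

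$$
\mathbb P(\mathcal E^c)\le2n\exp(-nh^d/\kappa)\le\delta/2. \tag{6}
$$

The next two steps are deterministic and take place on $\mathcal E$.

**Linearization.** By (2), we can choose $h_*\le e^{-2/d}$ such that $\|f_h-f\|_\infty\le\lambda/4$ for $h\le h_*$. If $X_i\in D$, then

$$
\frac{\widehat f_{n,i}(X_i)}{f(X_i)}=1+\Delta_i+b_i,
\qquad b_i=\frac{f_h(X_i)-f(X_i)}{f(X_i)},
\qquad |b_i|\le\min\{Ch^\beta,1/4\}.
$$

Since $|(1+t)^{-1}-(1-t)|\le2t^2$ for $|t|\le1/2$, it follows that

$$
\Big|\frac{f(X_i)}{\widehat f_{n,i}(X_i)}-(1-\Delta_i)\Big|\le C(h^\beta+\Delta_i^2). \tag{7}
$$

Let $\varphi\in\Phi$ and $g=\varphi/f$. The function $g$ lies in $\mathcal H_{\beta,L}$ and vanishes outside $D$. By symmetry of $K$ we have $\int g\widehat f_n=P_ng_h$, so (5) gives

$$
\frac1n\sum_{i=1}^ng(X_i)(1-\Delta_i)-\mathcal I(\varphi)=P_n(g-g_h)+\int_Dg\,(f_h-f)-W(g).
$$

By (2), the first two terms on the right are at most $Ch^\beta$ in absolute value. Together with (7), this yields

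$$
\big|\widetilde{\mathcal I}_n(\varphi)-\mathcal I(\varphi)\big|\le Ch^\beta+\frac Cn\sum_{i=1}^n\Delta_i^2+|W(g)|. \tag{8}
$$

**Removing the integrand.** By (5), $W$ is integration against a signed measure, whose total variation on $\mathcal E$ is at most $1/4+2\int|K|$. Hence $|W(g-g_h)|\le Ch^\beta$ by (2).

Let $k_z=K_h(\cdot-z)$. Then $g_h=\int_Dg(z)k_z\,dz$, and Fubini's theorem gives

$$
|W(g_h)|=\Big|\int_Dg(z)W(k_z)\,dz\Big|\le L\int_D|W(k_z)|\,dz .
$$

Substituting these two bounds in (8), we obtain on $\mathcal E$

$$
\sup_{\varphi\in\Phi}\big|\widetilde{\mathcal I}_n(\varphi)-\mathcal I(\varphi)\big|\le C(h^\beta+Z),
\qquad
Z:=\frac1n\sum_{i=1}^n\Delta_i^2+\int_D|W(k_z)|\,dz. \tag{9}
$$

**Two variances.** Conditioning on $X_i$ and using (4) gives $\mathbb E\Delta_i^2\le C/(nh^d)$. Next, (5) can be rewritten as

$$
W(u)=\frac1{n(n-1)}\sum_{i\ne j}q(X_i,X_j),
\qquad
q(x,y)=u(x)\xi(x,y)-\mathbb E[u(X)\xi(X,y)]. \tag{10}
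$$

The function $q$ has mean zero in either argument when the other is fixed. Two terms of the sum are therefore orthogonal unless they involve the same unordered pair of indices. By the Cauchy–Schwarz inequality, and because centering reduces second moments,

$$
\mathbb E\,W(u)^2\le\frac{2\,\mathbb E\,q(X_1,X_2)^2}{n(n-1)}
\le\frac{2\,\mathbb E[u(X_1)^2\xi(X_1,X_2)^2]}{n(n-1)}
\le\frac{C\,\mathbb E\,u(X)^2}{n^2h^d}.
$$

By (1), $\mathbb E\,k_z(X)^2\le Ch^{-d}$, so $\mathbb E|W(k_z)|\le C/(nh^d)$ for every $z$. Since $D$ has measure at most $1/\lambda$, we conclude that $\mathbb EZ\le C/(nh^d)$.

**End of the proof.** By Markov's inequality, $Z\le C/(\delta nh^d)$ with probability at least $1-\delta/2$. Combined with (6) and (9), this proves the first inequality in (3), with $C_\delta=C/\delta$. The second holds because $h\le e^{-2/d}$.

The conditions on $h_n$ say that $\sqrt n\,h_n^\beta\to0$ and $nh_n^d/\sqrt n\to\infty$. So, for each $\delta$, the pair $(n,h_n)$ eventually lies in $\mathcal C_\delta$, and the middle term of (3) is $o(1/\sqrt n)$. When $\beta>d$, the choice $h_n=n^{-1/(\beta+d)}$ meets both conditions. □

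## 4 DEPENDENCE ON THE CONFIDENCE LEVEL

Theorem 1 of [3] leaves $C_\delta$ unspecified, so it has now been proved in full. The intermediate bounds of [3] do, however, grow only like $\log(1/\delta)$. The reduction (9) gives this too, if the mean of $Z$ is replaced by a higher moment.

**Proposition 1.** (Logarithmic dependence) *Under the assumptions of Theorem 1, for every $\delta\in(0,1)$ and $(n,h)\in\mathcal C_\delta$, on an event of probability at least $1-\delta$,*

$$
\sup_{\varphi\in\Phi}\big|\widetilde{\mathcal I}_n(\varphi)-\mathcal I(\varphi)\big|\le C\Big\{h^\beta+\frac{\log(2/\delta)}{nh^d}\Big\}.
$$

Write $\|Y\|_s=(\mathbb E|Y|^s)^{1/s}$. We use the Rosenthal–Burkholder inequality in the following form, due to Hitczenko (see [9], Theorem 4.1, inequality (4.2)). There is an absolute constant $A$ such that, for real martingale differences $\eta_i$ relative to a filtration $(\mathcal F_i)$ and any $s\ge2$,

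$$
\Big\|\sum_i\eta_i\Big\|_s\le A\sqrt s\,\Big\|\sum_i\mathbb E[\eta_i^2\mid\mathcal F_{i-1}]\Big\|_{s/2}^{1/2}+As\,\big\|\max_i|\eta_i|\big\|_s . \tag{11}
$$

*Proof.* Set $N=nh^d$ and $p=\log(8/\delta)$, so that $2\le p\le N$. By Markov's inequality, $\mathbb P(Z>e\|Z\|_p)\le e^{-p}\le\delta/2$. In view of (6) and (9), it suffices to prove $\|Z\|_p\le Cp/N$. By Minkowski's inequality, this follows from the same bound for each $\Delta_i^2$ and each $W(k_z)$.

**Squares.** By (4) and (11), for every $x$ and every $J\subset\{1,\dots,n\}$,

$$
\Big\|\frac1{n-1}\sum_{j\in J}\xi(x,X_j)\Big\|_{2p}\le C\Big(\sqrt{\frac pN}+\frac pN\Big)\le C\sqrt{\frac pN}. \tag{12}
$$

Conditioning on $X_i$ gives $\|\Delta_i^2\|_p=\|\Delta_i\|_{2p}^2\le Cp/N$.

**Degenerate term.** Fix $z$, let $\mathcal F_i=\sigma(X_1,\dots,X_i)$, and put

$$
S_i(x)=\frac1{n-1}\sum_{j<i}\xi(x,X_j),\qquad
Y_i=\frac{k_z(X_i)S_i(X_i)}n,\qquad
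\eta_i=Y_i-\mathbb E[Y_i\mid\mathcal F_{i-1}].
$$

The terms with $j<i$ in (10), for $u=k_z$, add up to $\sum_i\eta_i$. By (1), $\int|k_z|^sf\le C^sh^{-d(s-1)}$ for $s\ge1$. Minkowski's inequality and (12) thus give

$$
\Big\|\sum_i\mathbb E[\eta_i^2\mid\mathcal F_{i-1}]\Big\|_{p/2}
\le\frac1{n^2}\sum_i\int k_z(x)^2\,\|S_i(x)\|_p^2\,f(x)\,dx\le\frac{Cp}{N^2}.
$$

Since $X_i$ is independent of $S_i$, and $2\le p\le N$, we also have

$$
\mathbb E\max_i|\eta_i|^p\le2^p\sum_i\mathbb E|Y_i|^p\le C^pN^{1-p}\Big(\frac pN\Big)^{p/2}\le p\Big(\frac CN\Big)^p .
$$

As $p^{1/p}\le2$, inequality (11) yields $\|\sum_i\eta_i\|_p\le Cp/N$. The terms with $j>i$ obey the same bound, by reversing the order of the sample. Hence $\|W(k_z)\|_p\le Cp/N$. □

## 5 CONCLUSION

The uniform bound of Clémençon and Portier follows from one deterministic inequality, (9), together with two variance computations and the inequalities of Bernstein and Markov. The smoothness that controls the bias also removes the supremum over integrands, so no theory of empirical processes or $U$-processes is needed. The bound holds, without a logarithmic factor, simultaneously for all $\varphi$ supported in $\{f\ge\lambda\}$ with $\varphi/f\in\mathcal H_{\beta,L}$. For $h=n^{-1/(\beta+d)}$, the maximal error over this whole class is $O_{\mathbb P}(n^{-\beta/(\beta+d)})$, which beats the Monte Carlo rate when $\beta>d$.
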